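# Learning the Shifted Concept: Confounding, Non-Gaussianity, and Optimal Adaptation without Target Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a hidden confounder changes its distribution between two environments, the best predictor changes too. Dharmakeerthi, Hur and Liang formalized this concept shift in a linear structural causal model and proposed to predict from an invariant subspace. We show that, with Gaussian covariate noise, the shifted concept itself can be learned from one labeled source and an unlabeled target. No proxies, instruments or bounds on the density ratio are needed. We give a necessary and sufficient condition for identification. We then determine the minimax excess target risk up to logarithmic factors, separately for each pair of covariate distributions. When the confounder's second moments shift in all its directions, the rate is $d/n+1/(1+n\kappa)$, where $\kappa$ is a Fisher information distance of the source from Gaussianity. One estimator attains this rate for every $\kappa\ge0$, in dimensions nearly as large as $n$. In contrast, a linear method that sees the labels only through second moments cannot improve on source least squares in one model without losing more in another that it cannot distinguish.

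## 1 Introduction

A prediction rule is often trained in one population and used in another, where only covariates can be collected. If the two populations differ in a factor that drives both covariates and response, then the regression function differs as well. Reweighting the source does not repair this, because it leaves the conditional law of the response unchanged. The literature offers two responses.

**Avoiding the Shift.** One can restrict the predictor to features that behave alike in both environments [2, 5, 23]. Dharmakeerthi, Hur and Liang [8] develop this idea under confounding and bound the gap between target and source risk. A small gap does not imply a small target risk, since the discarded directions may carry most of the signal.

**Correcting the Shift.** One can instead aim at the best target predictor. Existing methods do so with extra information, such as proxies of the confounder [21, 25], several labeled environments [10], or some target labels [11].

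**This Paper.** We ask whether the shift can be corrected with only the data allowed in [8], and at what cost. The confounder bends the source regression function by a multiple of the covariate score. The coefficient of this bend is exactly the parameter needed to transport the concept. The cost of adaptation therefore depends on how far the score is from linear.

### 1.1 A Structural Causal Model

**Definition 1 (Model of [8]).** Independent variables $E\in\mathbb R^r$, $Z\in\mathbb R^k$, $W\in\mathbb R^d$ and $U\in\mathbb R$ generate
$$Y=\langle\beta^\star,X\rangle+\langle\gamma,E\rangle+U,\qquad X=\Theta Z+\Delta E+W .$$
Only the law $\rho_{\mathcal E}$ of $E$ depends on the environment $\mathcal E\in\{\mathcal S,\mathcal T\}$. The *design* consists of $\Theta,\Delta,\rho_{\mathcal S},\rho_{\mathcal T}$ and the laws of $Z$ and $W$. The *outcome equation* consists of $\beta^\star$, $\gamma$ and the law of $U$.

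**Assumption 1.** The columns of $[\Theta,\Delta]$ are orthonormal, and $W\sim N(0,\tau^2I_d)$. The variables $Z$, $U$ and the source confounder are centered. For some $B\ge2$, the numbers $\tau,\tau^{-1},\|\beta^\star\|,\|\gamma\|$ and the sub-Gaussian norms of $Z,U,E$ are at most $B$ in both environments.

The main addition to [8] is that $W$ is Gaussian. Appendix B shows that some restriction on $W$ is necessary. The laws of $E$ and $Z$ are unknown and may be discrete, and $\rho_{\mathcal S}$ and $\rho_{\mathcal T}$ may have disjoint supports.

**The Adaptation Problem.** We observe $n$ independent source pairs $(X,Y)$ and $n$ independent target covariates. The *concept* is $f_{\mathcal E}(x)=\mathbb E_{\mathcal E}[Y\mid X=x]$. The regret of a predictor is its target risk minus the Bayes risk:
$$\mathrm{Reg}(f)=\mathbb E_{\mathcal T}\big[(f(X)-f_{\mathcal T}(X))^2\big].$$

### 1.2 A Motivating Example

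Let $d=r=\tau=1$. In the source, $E=\pm\sigma$ with equal probabilities, where $0<\sigma\le1$. In the target, $E\sim N(0,3)$. Then
$$f_{\mathcal S}(x)=\beta^\star x+\gamma\sigma\tanh(\sigma x),\qquad f_{\mathcal T}(x)=(\beta^\star+3\gamma/4)\,x .$$
The only invariant subspace is $\{0\}$, and a linear fit to the source cannot separate $\beta^\star$ from $\gamma$. Yet the curvature of $f_{\mathcal S}$ reveals $\gamma$, and hence $f_{\mathcal T}$. The curvature fades as $\sigma\to0$. Our results show that the best possible regret is $1/(1+n\sigma^8)$ up to logarithms, uniformly in $\sigma$.

**Notations.** Write $\Sigma_{\mathcal E}=\mathbb E_{\mathcal E}[XX^\top]$, $\Lambda_{\mathcal E}=\mathbb E_{\mathcal E}[EE^\top]$ and $\Omega_{\mathcal E}=\Lambda_{\mathcal E}+\tau^2I$. Then $D:=\Sigma_{\mathcal T}-\Sigma_{\mathcal S}=\Delta(\Lambda_{\mathcal T}-\Lambda_{\mathcal S})\Delta^\top$. The linear risk $R_{\mathcal E}(\beta)=\mathbb E_{\mathcal E}(Y-\langle\beta,X\rangle)^2$ has minimizer $\beta_{\mathcal E}$. Put $X_\Delta=\Delta^\top X$, $W_\Delta=\Delta^\top W$ and $X_\perp=(I-\Delta\Delta^\top)X$. The vector $X_\perp$ is independent of $(E,W_\Delta,U)$. The density of $X_\Delta=E+W_\Delta$ is $p_{\mathcal E}$. We set $L=\lceil\log n\rceil$. Positive constants $c,C$ depend only on $(r,B)$ and may change between occurrences.

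### 1.3 Organization and Contribution

Section 2 shows that second moments cannot support adaptation, and characterizes when the full distributions can. The answer involves two $r\times r$ information matrices $K_{\mathcal S}$ and $K_{\mathcal T}$, which depend only on the design. Section 3 constructs an estimator whose only input besides the data is $r$.

Section 4 contains the main result. Up to logarithmic factors, the minimax regret at each design is
$$\frac dn+\mathrm{tr}\big[K_{\mathcal T}(I+nK_{\mathcal S})^{-1}\big].\tag{1}$$
The lower bound holds even if the design is known. The estimator attains it without that knowledge, provided $r=d$ or the shift is visible in second moments. The formula covers strongly identified, weakly identified and unidentified designs. We also determine how it changes when some target labels are available.

Appendix A reviews related work, including the classical errors-in-variables results behind the identification step. Appendix B discusses the assumptions, and Appendix C contains all proofs.

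## 2 What the Source Reveals about the Target Concept

### 2.1 Limits of Second-Moment Adaptation

**Proposition 1 (Mirror Model).** Replace $(\beta^\star,\gamma,U)$ by $(2\beta_{\mathcal S}-\beta^\star,-\gamma,-U)$, keep the design, and call the new risks $R'_{\mathcal E}$. Then $R'_{\mathcal S}=R_{\mathcal S}$, and for every $\beta$,
$$\big[R_{\mathcal T}(\beta)-R_{\mathcal T}(\beta_{\mathcal S})\big]+\big[R'_{\mathcal T}(\beta)-R'_{\mathcal T}(\beta_{\mathcal S})\big]=2(\beta-\beta_{\mathcal S})^\top\Sigma_{\mathcal T}(\beta-\beta_{\mathcal S}).$$

**Remark.** Consider any linear predictor computed from the function $R_{\mathcal S}$ and the two covariate laws. This includes the population method of [8] with any tuning that uses no target labels. The predictor is the same in both models. Whatever it gains over source least squares in one, it loses more in the other.

### 2.2 Identification via the Score

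Define
$$\zeta_{\mathcal E}(s)=\nabla\log p_{\mathcal E}(s)+\Omega_{\mathcal S}^{-1}s,\qquad K_{\mathcal E}=\mathbb E_{\mathcal E}\big[\zeta_{\mathcal E}(X_\Delta)\zeta_{\mathcal E}(X_\Delta)^\top\big],\qquad\kappa=\lambda_{\min}(K_{\mathcal S}).$$
Thus $K_{\mathcal E}$ is the Fisher information of $p_{\mathcal E}$ relative to $N(0,\Omega_{\mathcal S})$. The reference law is the same in both environments.

**Proposition 2 (Concept Shift Is Score Shift).** Under Assumption 1,
$$f_{\mathcal E}(x)=\langle\beta_{\mathcal S},x\rangle+\tau^2\langle\gamma,\zeta_{\mathcal E}(\Delta^\top x)\rangle,\qquad\mathcal E\in\{\mathcal S,\mathcal T\}.\tag{2}$$
The target projection of $\zeta_{\mathcal T}$ onto linear functions is $(\Omega_{\mathcal S}^{-1}-\Omega_{\mathcal T}^{-1})s$. Hence
$$K_{\mathcal T}\succeq K^{\rm lin}_{\mathcal T}:=(\Omega_{\mathcal S}^{-1}-\Omega_{\mathcal T}^{-1})\,\Omega_{\mathcal T}\,(\Omega_{\mathcal S}^{-1}-\Omega_{\mathcal T}^{-1}).\tag{3}$$

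Call a design *identifying* if, for every outcome equation, the source law of $(X,Y)$ and the target law of $X$ determine $f_{\mathcal T}$ among all models satisfying Assumption 1.

**Proposition 3 (Identification).** A design is identifying if and only if $\ker K_{\mathcal S}\subseteq\ker K_{\mathcal T}$. If $\Lambda_{\mathcal T}-\Lambda_{\mathcal S}$ is invertible, this means $\kappa>0$.

Moreover, $\kappa=0$ if and only if some $g\ne0$ has the following property in the source: $\langle g,E\rangle$ is Gaussian, possibly zero, and independent of the collection of linear forms of $E$ uncorrelated with it.

In particular, every design with a scalar non-Gaussian source confounder is identifying.

## 3 Methodology: Domain Adaptation via Stein's Identity

### 3.1 Estimating Equations

Let $a=\tau^2\Sigma_{\mathcal S}^{-1}\Delta\gamma$. Integrating (2) by parts against a smooth test function $g$ gives
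$$\mathbb E_{\mathcal S}\big[(Y-\langle\beta_{\mathcal S},X\rangle)g(X)\big]=\big\langle a,\ \mathbb E_{\mathcal S}[Xg(X)-\Sigma_{\mathcal S}\nabla g(X)]\big\rangle .$$
So every nonlinear function of $X$ is a valid instrument for $a$, though possibly a weak one. We use a localized instrument at each point of the shifting subspace, weighted inversely to the local density.

Let $P_j$ be the orthonormal polynomials for the weight $(1-t^2)^3$ on $[-1,1]$, and set
$$\mathsf k_0(t)=(1-t^2)_+^3\sum_{j=0}^LP_j(0)P_j(t),\qquad\mathsf k(z)=\prod_{i=1}^rL\,\mathsf k_0(Lz_i).$$
This kernel is supported in $[-1/L,1/L]^r$ and integrates to one. Its moments of orders $1,\dots,L$ vanish. The standard bound $\sup_{[-1,1]}|P_j|\le C(j+1)^{7/2}$ and Markov's inequality for polynomials show that $\mathsf k$ and its first two derivatives are bounded by $CL^C$.

### 3.2 The Procedure

Split each sample into three equal folds. Let $\widehat D_1$ and $\widehat D_2$ be the sample versions of $D$ from folds 1 and 2. Let $\widehat{\mathbb E}_{\mathcal E}$ denote averages over fold 3, and put $\widehat\Sigma_{\mathcal E}=\widehat{\mathbb E}_{\mathcal E}[XX^\top]$.

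**Algorithm 1.**

1. Let $V\in\mathbb R^{d\times r}$ hold orthonormal eigenvectors of $\widehat D_1$ for its $r$ eigenvalues of largest modulus, and put $H=\widehat D_2V$. If $r=d$, take $V=H=I$ instead. Let $\widehat\beta$ be least squares on source fold 2.
2. For $z\in\mathbb R^r$, with $\mathsf k$ and $\nabla\mathsf k$ evaluated at $z-V^\top X$, compute
$$\widehat q_{\mathcal E}(z)=\widehat{\mathbb E}_{\mathcal E}[\mathsf k],\quad\widehat N(z)=\widehat{\mathbb E}_{\mathcal S}\big[(Y-\langle\widehat\beta,X\rangle)\mathsf k\big],\quad\widehat F(z)=H^\top\widehat{\mathbb E}_{\mathcal S}\big[X\mathsf k+\widehat\Sigma_{\mathcal S}V\nabla\mathsf k\big].$$
3. Let $\widehat\alpha\in\mathbb R^r$ minimize the quadratic
$$\mathcal L(\alpha)=n\int\frac{(\widehat N(z)-\langle\alpha,\widehat F(z)\rangle)^2}{|\widehat q_{\mathcal S}(z)|+1/n}\,dz+\|\alpha\|^2 .$$
4. Output $\widehat f(x)=\langle\widehat\beta,x\rangle+\langle\widehat\alpha,\widehat\psi(x)\rangle$, where
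$$\widehat\psi(x)=H^\top\big(x+\widehat\Sigma_{\mathcal S}V\,\widehat s(V^\top x)\big),\qquad\widehat s=\frac{\nabla\widehat q_{\mathcal T}}{|\widehat q_{\mathcal T}|+1/n}.$$
If a linear predictor is required, output $\widehat\beta_{\mathcal T}=\widehat\beta+(I-\widehat\Sigma_{\mathcal T}^{-1}\widehat\Sigma_{\mathcal S})H\widehat\alpha$.

Both $V$ and $H$ estimate the shifting subspace. The error in $V$ lets the non-Gaussian variable $Z$ into the instruments, and weak instruments would amplify the resulting bias. Given $V$, however, the mean of $H$ lies exactly in the span of $\Delta$, which removes this bias.

## 4 Theory: Optimal Target Risk at Every Design

Write $\mathsf T_n=\mathrm{tr}[K_{\mathcal T}(I+nK_{\mathcal S})^{-1}]$.

### 4.1 Regret Bound

**Assumption 2.** Either $r=d$, or all singular values of $\Lambda_{\mathcal T}-\Lambda_{\mathcal S}$ are at least $1/B$.

The second alternative is a quantitative, two-sided form of the ordering $\Lambda_{\mathcal T}\succ\Lambda_{\mathcal S}$ used in [8].

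**Theorem 1 (Learning the Target Concept).** There is a constant $C$ such that, under Assumptions 1 and 2, if $n\ge C$ and $d\le n/L^C$, then with probability at least $1-n^{-10}$,
$$\mathrm{Reg}(\widehat f)\le C\,\frac dn+L^C\Big(\frac1n+\mathsf T_n\Big).$$
The same bound holds for $R_{\mathcal T}(\widehat\beta_{\mathcal T})-R_{\mathcal T}(\beta_{\mathcal T})$, with $K^{\rm lin}_{\mathcal T}$ in place of $K_{\mathcal T}$.

### 4.2 A Matching Lower Bound

**Theorem 2 (Optimality).** Fix any design satisfying Assumption 1, and let $n\ge\max(C,d)$. For every estimator $\widetilde f$, even one that knows the design, there is an outcome equation satisfying Assumption 1 under which, with probability at least $1/4$,
$$\mathrm{Reg}(\widetilde f)\ge c\Big(\frac dn+L^{-6}\,\mathsf T_n\Big).$$
The factor $L^{-6}$ can be omitted if $n\kappa\ge L^6$. For linear estimators, the same statements hold for $R_{\mathcal T}(\widetilde\beta)-R_{\mathcal T}(\beta_{\mathcal T})$, with $K^{\rm lin}_{\mathcal T}$ in place of $K_{\mathcal T}$.

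**Remark.** Under the singular value condition, (3) gives $cI\preceq K^{\rm lin}_{\mathcal T}\preceq K_{\mathcal T}\preceq CI$. The rate (1) then becomes
$$\frac dn+\frac1{1+n\kappa}.$$
Up to logarithms, adaptation is possible exactly when $n\gg d+1/\kappa$. The two costs add: the sample size needed is not $d/\kappa$. In Section 1.2, $\zeta_{\mathcal S}(s)=\sigma\tanh(\sigma s)-\sigma^2s/(1+\sigma^2)$ has leading term $\sigma^4(s-s^3/3)$, so $\kappa\asymp\sigma^8$.

**Remark.** Although (2) resembles a linear regression on $\zeta_{\mathcal S}$, the lower bound does not follow from regression theory. The parameter $\gamma$ also enters the conditional variance and all higher conditional moments of $Y$. These could be informative even when $K_{\mathcal S}$ is tiny. Lemma 7 shows that, near $\gamma=0$, all of them together carry at most a constant multiple of the information $K_{\mathcal S}+I/n$.

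### 4.3 The Value of Target Labels

**Theorem 3 (Pilot Data).** In the setting of Theorem 1, suppose that $m\le n$ further labeled target pairs $(X_i,Y_i)$ are observed. Put
$$\mathsf T_{n,m}=\mathrm{tr}\big[K_{\mathcal T}(I+nK_{\mathcal S}+mK_{\mathcal T})^{-1}\big].$$
Add $\sum_{i\le m}(Y_i-\langle\widehat\beta,X_i\rangle-\langle\alpha,\widehat\psi(X_i)\rangle)^2$ to the objective in Step 3. Then $\mathrm{Reg}(\widehat f)\le L^C(d/n+\mathsf T_{n,m})$ with probability at least $1-n^{-10}$. The lower bound on $\mathrm{Reg}$ in Theorem 2 holds with $\mathsf T_{n,m}$ in place of $\mathsf T_n$.

Under the singular value condition, $\mathsf T_{n,m}\asymp1/(1+n\kappa+m)$. For correcting the concept shift, one source label is therefore worth $\kappa$ target labels, up to logarithms.

## 5 Conclusion

Invariance methods discard the directions in which the environment acts. With Gaussian covariate noise, these directions contain what is needed to reach the target Bayes risk, unless the source confounder has an independent Gaussian component. Formula (1) gives the cost at each design. Our results are theoretical. We have not optimized the logarithmic factors, whose exponent grows with $r$. The rate for growing $r$ remains open, as does the high-dimensional case in which second moments do not reveal the shift.

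## References

[1] J. Angrist, A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.*, 1995.

[2] S. Ben-David, J. Blitzer, K. Crammer, F. Pereira. Analysis of representations for domain adaptation. *NIPS*, 2006.

[3] P. Bickel, Y. Ritov. Efficient estimation in the errors in variables model. *Ann. Statist.*, 1987.

[4] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

[5] Y. Chen, P. Bühlmann. Domain adaptation under structural causal models. *JMLR*, 2021.

[6] J. Chen, Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[7] H. Dang, P. Patil, A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

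[8] K. Dharmakeerthi, Y. Hur, T. Liang. Learning when the concept shifts: confounding, invariance, and dimension reduction. arXiv:2406.15904.

[9] B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.

[10] C. García Meixide, D. Ríos Insua. Generative invariance. arXiv:2402.15502.

[11] W. Ha, Y. Chen. When few labeled target data suffice. arXiv:2507.14661.

[12] P. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 2008.

[13] W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

[14] Y. Kivva, S. Akbari, S. Salehkaleybar, N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

[15] J. Kostin, N. Gnecco, F. Yang. Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710.

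[16] Q. Lei, W. Hu, J. Lee. Near-optimal linear regression under distribution shift. *ICML*, 2021.

[17] J. Li, S. Gupta, F. Liese. Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference*, 2005.

[18] A. Nath, M. Yuan. Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.

[19] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.

[20] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 1950.

[21] Z. Rahiminasab, R. Soumi, A. Klami, S. Kaski. Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158.

[22] D. Rothenhäusler, P. Bühlmann, N. Meinshausen. Causal Dantzig. *Ann. Statist.*, 2019.

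[23] D. Rothenhäusler, N. Meinshausen, P. Bühlmann, J. Peters. Anchor regression. *JRSS B*, 2021.

[24] C. Spiegelman. On estimating the slope of a straight line when both variables are subject to error. *Ann. Statist.*, 1979.

[25] K. Tsai et al. Proxy methods for domain adaptation. *AISTATS*, 2024.

[26] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix A: Related Literature

**Adaptation under confounding.** The guarantees in [8] concern alignment with an invariant subspace and the gap between two risks. They do not give vanishing regret, and Proposition 1 explains why. That proposition is a simple relative of the partial identification analysis in [15]. Generative Invariance [10] also corrects a predictor with unlabeled target covariates, using the invariance underlying [22]. Its identification theorem requires source means that span $\mathbb R^d$, whereas we have one centered source. Proxy methods [21, 25] allow more general mechanisms but need additional variables. The moment methods of [14] observe the response in both environments. Ha and Chen [11] use unlabeled data to locate a low-dimensional shift and target labels to fit it. Theorem 3 shows when source labels can take over the second task.

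**Errors in variables.** Along $\Delta$, the source is an errors-in-variables model, and identification through non-Gaussianity is classical [20]. Spiegelman [24] constructed root-$n$ estimators of a scalar slope, and Bickel and Ritov [3] constructed efficient ones. The idea of exploiting the nonlinear score of the regressor belongs to that literature. Those results are asymptotic at a fixed non-Gaussian law. To our knowledge, Theorems 1–3 are the first matching finite-sample bounds for this adaptation problem. They hold uniformly up to and including the Gaussian case, with an unknown subspace in high dimension.

Methods based on finitely many cumulants, such as [18], allow other noise laws but cannot attain (1) at every design. A Gauss quadrature law can match any fixed number of Gaussian moments and still have $\kappa>0$. The prediction rates of [7] concern Gaussian covariates without distribution shift.

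**Tools.** Proposition 2 rests on Tweedie's formula [9]. Vectors of the form $\mathbb E[Xg-\Sigma\nabla g]$ underlie non-Gaussian component analysis [4]. The use of $H$ is in the spirit of split-sample instruments [1]. The score bound in Lemma 1 comes from [13], and kernel score estimates with nearly parametric error appear in [17]. Polynomial approximation is used to control scores of Gaussian mixtures in [6]. Design-dependent trace formulas are familiar from linear regression under covariate shift [16, 19].

## Appendix B: Discussion

**The noise must be restricted.** Suppose $W$ may have any centered law. Take $d=r=1$, $\Lambda_{\mathcal S}=\tau^2$ and $\beta^\star=-\gamma/2\neq0$, so that $X=E+W$ and $Y=\frac\gamma2(E-W)+U$. Let the target add an independent nondegenerate centered variable to $E$. Now exchange the laws of $W$ and the source confounder, and change the signs of $\gamma$ and $\beta^\star$. All observable laws stay the same, but $\beta_{\mathcal T}\ne0$ changes sign. This is the exchange ambiguity of [12].

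**Orthogonality is needed only for dimension reduction.** If $[\Theta,\Delta]$ merely has full column rank, then $\langle\gamma,E\rangle$ is a linear function of $\Theta Z+\Delta E$. Treating this sum as the confounder gives a model with $r=d$. Theorem 1 then applies with no condition on the shift, and with constants that depend on $d$ and on the bound $B$ for the new model.

## Appendix C: Technical Proofs

### C.1 Proofs in Section 2

*Proof of Proposition 1.* The new response is $2\langle\beta_{\mathcal S},X\rangle-Y$, so $R'_{\mathcal E}(\beta)=R_{\mathcal E}(2\beta_{\mathcal S}-\beta)$. The quadratic $R_{\mathcal S}$ is symmetric about $\beta_{\mathcal S}$. The displayed identity is the parallelogram law for $R_{\mathcal T}$. ∎

*Proof of Proposition 2.* Independence of $X_\perp$ and differentiation of the Gaussian convolution give $\mathbb E_{\mathcal E}[E\mid X]=X_\Delta+\tau^2\nabla\log p_{\mathcal E}(X_\Delta)$. The normal equations give $\beta_{\mathcal E}=\beta^\star+\Delta(I-\tau^2\Omega_{\mathcal E}^{-1})\gamma$. Together these yield (2). Integration by parts gives $\mathbb E_{\mathcal T}[\zeta_{\mathcal T}X_\Delta^\top]=\Omega_{\mathcal S}^{-1}\Omega_{\mathcal T}-I$, which proves the rest. ∎

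The next proof and the lower bounds use one family of outcome equations. For a unit vector $h\in\mathbb R^r$, put
$$\xi_h=\langle h,\Omega_{\mathcal S}^{-1}X_\Delta-\tau^{-2}W_\Delta\rangle,\qquad v=\tau^{-2}-h^\top\Omega_{\mathcal S}^{-1}h\ge0 .$$
For $0\le\epsilon\le\epsilon_0$, with $\epsilon_0$ a small constant, take $\gamma=\epsilon h/\tau^2$, $\beta^\star=-\Delta(I-\tau^2\Omega_{\mathcal S}^{-1})\gamma$ and $U\sim N(0,1-\epsilon^2v)$. Then Assumption 1 holds, $\beta_{\mathcal S}=0$, and $Y=\epsilon\xi_h+U$. Call the resulting laws of $(X,Y)$ $P_{\mathcal E,\epsilon}$.

Let $\phi$ be the density of $N(0,\Omega_{\mathcal S})$ and $\ell_{\mathcal E}=p_{\mathcal E}/\phi$, so that $\zeta_{\mathcal E}=\nabla\log\ell_{\mathcal E}$. Completing the square gives, for real $t$,
$$\mathbb E_{\mathcal E}\big[e^{-t\langle h,W_\Delta\rangle/\tau^2}\mid X_\Delta=s\big]=e^{t^2/2\tau^2}\,p_{\mathcal E}(s+th)/p_{\mathcal E}(s).$$
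Therefore
$$\Psi_{\mathcal E}(t):=\mathbb E_{\mathcal E}\big[e^{t\xi_h-t^2v/2}\mid X\big]=\frac{\ell_{\mathcal E}(X_\Delta+th)}{\ell_{\mathcal E}(X_\Delta)},\qquad\mathbb E_{\mathcal E,\epsilon}\big[e^{tY-t^2/2}\mid X\big]=\Psi_{\mathcal E}(\epsilon t).\tag{4}$$

*Proof of Proposition 3.* Suppose $K_{\mathcal S}h=0$ and $K_{\mathcal T}h\ne0$. Then $\ell_{\mathcal S}$ is constant along $h$, so (4) gives $P_{\mathcal S,\epsilon}=P_{\mathcal S,0}$. By (2), the two target concepts have squared distance $\epsilon^2h^\top K_{\mathcal T}h>0$. The design is not identifying.

Conversely, assume the inclusion of kernels, and let $\pi_{\mathcal E}$ be the density of $X$. In any model, (2) reads
$$f_{\mathcal E}(x)=\langle\beta_{\mathcal S},x\rangle+\langle u,\nabla\log\pi_{\mathcal E}(x)+\Sigma_{\mathcal S}^{-1}x\rangle,\qquad u=\tau^2\Delta\gamma .$$
Everything on the right except $u$ is observable. Take a second model with the same observable laws and vector $u'$, and put $h=\Delta^\top(u-u')$. The concepts differ by $\langle h,\zeta_{\mathcal E}(X_\Delta)\rangle$ plus a centered function of $X_\perp$ that does not depend on $\mathcal E$. In the source, these two independent centered terms sum to zero, so both vanish. Hence $h\in\ker K_{\mathcal S}\subseteq\ker K_{\mathcal T}$, and the target concepts agree. If $\Lambda_{\mathcal T}-\Lambda_{\mathcal S}$ is invertible, then $K_{\mathcal T}\succ0$ by (3).

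Finally, put $g=\Omega_{\mathcal S}^{-1}h$. Taking the Fourier transform of $p_{\mathcal S}\langle h,\zeta_{\mathcal S}\rangle$ shows that $K_{\mathcal S}h=0$ if and only if $t\mapsto e^{t^\top\Lambda_{\mathcal S}t/2}\,\mathbb E_{\mathcal S}e^{i\langle t,E\rangle}$ is constant along $g$. This holds when $\langle g,E\rangle=0$ almost surely. Otherwise write $t=t_0+yg$ with $t_0^\top\Lambda_{\mathcal S}g=0$. The condition becomes
$$\mathbb E_{\mathcal S}e^{i\langle t,E\rangle}=e^{-y^2g^\top\Lambda_{\mathcal S}g/2}\,\mathbb E_{\mathcal S}e^{i\langle t_0,E\rangle},$$
which is the stated property. ∎

### C.2 Lemmas for the Upper Bound

Throughout, $n$ is large. Write $a\lessapprox b$ if $a\le L^Cb$. A quantity is *negligible* if it is $O(n^{-j})$ for every fixed $j$, uniformly over the model class. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Put
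$$\mathcal B=\{z\in\mathbb R^r:\|z\|\le L\},\qquad\theta^2=(d+L^2)/n .$$
The volume of $\mathcal B$ is $\lessapprox1$. We choose the exponent in the condition $d\le n/L^C$ last, so that $\theta$ times each power of $L$ arising below is small.

**Lemma 1.** Let $q$ be the density of $\eta+G$ in $\mathbb R^r$. Here $\eta$ has sub-Gaussian norm at most $C$, and $G$ is an independent centered Gaussian with covariance between $cI$ and $CI$. Then $\nabla\log q(\eta+G)$ has sub-Gaussian norm at most $C$. For $j\in\{1,4\}$,
$$\|\nabla\log(q+n^{-j})\|\le C\sqrt L,\qquad\Pr\big(q(\eta+G)<n^{-j}\big)\lessapprox n^{-j}.$$
In particular, a translation of length at most $C/L$ changes $q+n^{-j}$ by at most a factor of 2.

*Proof.* Moving part of $G$ into $\eta$, assume $G\sim N(0,cI)$. Then $\nabla\log q(z)=-\mathbb E[G\mid\eta+G=z]/c$, which gives the first claim. Also $\mathbb E[e^{\|G\|^2/2c}\mid\eta+G=z]=(2\pi c)^{-r/2}/q(z)$. By Jensen's inequality, $\|\nabla\log q\|\le C\sqrt{\log(C/q)}$. Multiplying by $q/(q+n^{-j})$ gives the gradient bound. The probability is at most $n^{-j}\mathrm{vol}(\mathcal B)+\Pr(\eta+G\notin\mathcal B)$. ∎

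**Lemma 2.** If the Fourier transform of $g$ is bounded by $Ce^{-c\|t\|^2}$, then $\mathsf k*g-g$ and $\nabla\mathsf k*g-\nabla g$ are negligible in the supremum norm and in the Lebesgue 2-norm.

*Proof.* By the vanishing moments, the Fourier transform of $\mathsf k$ differs from 1 by at most
$$\|\mathsf k\|_1\frac{(\sqrt r\|t\|/L)^{L+1}}{(L+1)!}\le\|\mathsf k\|_1(\sqrt r/L)^{L+1}e^{\|t\|}.$$
Apply Fourier inversion and Plancherel's theorem. ∎

Let $H_0=DV$ if $r<d$, and $H_0=I$ if $r=d$.

**Lemma 3 (First Stage).** W.o.p. all sample second-moment matrices are within $C\theta$ of their means in operator norm, and
$$\|(I-\Delta\Delta^\top)V\|+\|H-H_0\|+\|\widehat\beta-\beta_{\mathcal S}\|\le C\theta .$$
For each unit vector $w$ determined by fold 1, w.o.p.
$$\|(H-H_0)^\top w\|+|\langle w,\widehat\beta-\beta_{\mathcal S}\rangle|\lessapprox n^{-1/2}.\tag{5}$$

*Proof.* Let $\xi=Y-\langle\beta_{\mathcal S},X\rangle$. Sub-Gaussian covariance estimation [27], applied to $X$ and to the source vector $(X,\xi)$, gives the first claim and the bounds on $H$ and $\widehat\beta$. For $r<d$, write $\widehat D_1V=V\widehat\Lambda$. Weyl's inequality gives $\|\widehat\Lambda^{-1}\|\le2B$, and
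$$(I-\Delta\Delta^\top)V=(I-\Delta\Delta^\top)(\widehat D_1-D)V\widehat\Lambda^{-1}.$$
This proves the bound on $V$. Bernstein's inequality bounds the first term in (5).

For the second term, let $\mathbf X_\Delta,\mathbf X_\perp,\boldsymbol\xi$ collect source fold 2, with $X_\perp$ written in orthonormal coordinates. Let $Q$ project onto the orthogonal complement of the columns of $\mathbf X_\perp$. The two blocks of $\widehat\beta-\beta_{\mathcal S}$ are
$$b_1=(\mathbf X_\Delta^\top Q\mathbf X_\Delta)^{-1}\mathbf X_\Delta^\top Q\boldsymbol\xi,\qquad b_2=(\mathbf X_\perp^\top\mathbf X_\perp)^{-1}\mathbf X_\perp^\top(\boldsymbol\xi-\mathbf X_\Delta b_1).$$
Both inverses have norm at most $C/n$ w.o.p.

The residual $\xi$ is a function of $(E,W_\Delta,U)$. So the pair $(X_\Delta,\xi)$ is independent of $X_\perp$. It is also centered, with $\mathbb E_{\mathcal S}[X_\Delta\xi]=0$. Given $\mathbf X_\perp$, the vector $\mathbf X_\Delta^\top Q\boldsymbol\xi$ therefore has mean zero. Polarization and the Hanson–Wright inequality [27] bound its norm by $CL^2\sqrt n$ w.o.p., so $\|b_1\|\lessapprox n^{-1/2}$. A fixed unit linear form in $b_2$ is a linear form in $\boldsymbol\xi$ with coefficient norm at most $C/\sqrt n$, plus a term of size at most $C\|b_1\|$. This proves (5). ∎

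From now on, condition on a realization of fold 1 satisfying Lemma 3. Put
$$M=V^\top\Delta,\qquad\varepsilon=V^\top X_\perp,\qquad A=\Delta^\top\Sigma_{\mathcal S}H_0 .$$
Then $V^\top X=MX_\Delta+\varepsilon$, where $\varepsilon$ is independent of $X_\Delta$ and has sub-Gaussian norm at most $C\theta$. The singular values of $M$ and $A$ lie in $[c,C]$, and $\Sigma_{\mathcal S}H_0=\Delta A$. Define
$$\alpha_0=\tau^2A^{-1}\gamma,\qquad\psi_{\mathcal E}(x)=A^\top\zeta_{\mathcal E}(\Delta^\top x)=H_0^\top x+A^\top\nabla\log p_{\mathcal E}(\Delta^\top x).$$
By (2), $f_{\mathcal E}=\langle\beta_{\mathcal S},\cdot\rangle+\langle\alpha_0,\psi_{\mathcal E}\rangle$.

For a test function $g$, integration by parts in $X_\Delta$ gives
$$\mathbb E_{\mathcal E}\big[\nabla\log p_{\mathcal E}(X_\Delta)\,g(V^\top X)\big]=M^\top\mathbb E_{\mathcal E}\nabla g(V^\top X).\tag{6}$$
Define $N$ and $F$ as in Step 2, using $\mathbb E_{\mathcal S},\beta_{\mathcal S},\Sigma_{\mathcal S},H_0$ in place of their estimates. Since $H_0^\top\Sigma_{\mathcal S}V=A^\top M^\top$, equations (6) and (2) give the exact identities
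$$F(z)=\mathbb E_{\mathcal S}\big[\psi_{\mathcal S}(X)\,\mathsf k(z-V^\top X)\big],\qquad N(z)=\langle\alpha_0,F(z)\rangle.\tag{7}$$
Let $q_{\mathcal E}$ be the density of $V^\top X$, and put $\bar q_{\mathcal E}=q_{\mathcal E}+1/n$.

**Lemma 4 (Uniform Deviations).** W.o.p. the functions in Step 2 vanish outside $\mathcal B$, and uniformly on $\mathcal B$,
$$|\widehat q_{\mathcal E}-q_{\mathcal E}|+\|\nabla\widehat q_{\mathcal E}-\nabla q_{\mathcal E}\|\lessapprox\sqrt{\bar q_{\mathcal E}/n},\qquad|\widehat N-N|+\|\widehat F-F\|\lessapprox\sqrt{\bar q_{\mathcal S}/n}.$$
Consequently $\bar q_{\mathcal E}\lessapprox|\widehat q_{\mathcal E}|+1/n\lessapprox\bar q_{\mathcal E}$ on $\mathcal B$.

*Proof.* W.o.p. all observations in fold 3 have $\|V^\top X\|\le L-1$, which gives the support claim.

Fix $z$. Let $g$ be $\mathsf k$ or one of its partial derivatives, evaluated at $z-V^\top X$. By Lemma 1, $\mathbb E_{\mathcal E}g^2\lessapprox\bar q_{\mathcal E}(z)$. Let $\eta$ be $1$, $Y-\langle\widehat\beta,X\rangle$, or a coordinate of $H^\top X$. Given fold 2, on the event of Lemma 3, $\eta$ has sub-Gaussian norm at most $C$. Truncating it at $L$ thus has a negligible effect. Bernstein's inequality gives, w.o.p.,
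$$|(\widehat{\mathbb E}_{\mathcal E}-\mathbb E_{\mathcal E})[\eta g]|\lessapprox\sqrt{\bar q_{\mathcal E}(z)/n}+1/n\le2\sqrt{\bar q_{\mathcal E}(z)/n}.$$
The biases of $\widehat q_{\mathcal E}$ and its gradient are negligible by Lemma 2.

Up to sign, the remaining terms of $\widehat N-N$ and $\widehat F-F$ are
$$\langle\widehat\beta-\beta_{\mathcal S},\mathbb E_{\mathcal S}[X\mathsf k]\rangle,\qquad(H-H_0)^\top\mathbb E_{\mathcal S}[X\mathsf k+\Sigma_{\mathcal S}V\nabla\mathsf k],\qquad H^\top(\widehat\Sigma_{\mathcal S}-\Sigma_{\mathcal S})V\,\mathbb E_{\mathcal S}\nabla\mathsf k .$$
The three expectations are determined by fold 1. By Cauchy–Schwarz in each direction, their norms are $\lessapprox\sqrt{\bar q_{\mathcal S}(z)}$. Apply (5) to the first two terms. For the third, apply Bernstein's inequality to the $r\times r$ matrix $H^\top(\widehat\Sigma_{\mathcal S}-\Sigma_{\mathcal S})V$.

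All functions involved are w.o.p. Lipschitz with constant $\lessapprox1$. A union bound over an $n^{-2}$-net of $\mathcal B$ gives uniformity. The last claim follows from $L^C\sqrt{\bar q/n}\le\bar q/2+L^{2C}/(2n)$. ∎

The next lemma shows that the estimated subspace retains the non-Gaussianity of the true one, even when $\kappa$ is much smaller than the subspace error $\theta^2$.

**Lemma 5 (Instrument Strength).** For every $\delta\in\mathbb R^r$, with $h=A\delta$,
$$h^\top K_{\mathcal S}h\le C\int_{\mathcal B}\frac{\langle\delta,F\rangle^2}{\bar q_{\mathcal S}}+\frac{L^C}n\|h\|^2 .$$

*Proof.* Assume $\|h\|=1$ and put $\chi=\langle h,\zeta_{\mathcal S}\rangle$. Let $p$ be the source density of $MX_\Delta$, let $\mu$ be the law of $\varepsilon$, and set $\nu(z)=p(z)\chi(M^{-1}z)$. By (7), $\langle\delta,F\rangle=\mathsf k*\mu*\nu$. Since $p_{\mathcal S}$ is a Gaussian convolution, the transform of $p_{\mathcal S}\chi=\langle h,\nabla p_{\mathcal S}+\Omega_{\mathcal S}^{-1}s\,p_{\mathcal S}\rangle$ is at most $C(1+\|t\|)e^{-\tau^2\|t\|^2/2}$ in modulus. So Lemma 2 applies to $\nu$ and to $\mu*\nu$.

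Define $\|g\|_*^2=\int\|g\|^2/(p+1/n)$, so that $\|g\|_*\le\sqrt n\|g\|_2$. By Lemma 1, translations of length at most $C/L$ have operator norm at most 2 for $\|\cdot\|_*$. Also $\|\varepsilon\|\le\theta L\le1/L$ w.o.p. Up to negligible additive terms, therefore,
$$\|\nabla\nu\|_*\le\|\nabla\mathsf k*\nu\|_*\le L^C\|\nu\|_*$$
and
$$\|\mathsf k*\mu*\nu-\nu\|_*\le\|\mu*\nu-\nu\|_*\le2\theta L\|\nabla\nu\|_*\le\tfrac12\|\nu\|_* .$$
Thus $\|\nu\|_*\le2\|\langle\delta,F\rangle\|_*$ up to a negligible term.

By Jensen's inequality, the part of $\|\langle\delta,F\rangle\|_*^2$ outside $\mathcal B$ is at most $n\|\mathsf k\|_2^2\,\mathbb E_{\mathcal S}[\chi^2;\|V^\top X\|>L-1]$, which is negligible. Inside $\mathcal B$, use $\bar q_{\mathcal S}=\mu*(p+1/n)\le3(p+1/n)$. Finally,
$$h^\top K_{\mathcal S}h=\int\nu^2/p\le2\|\nu\|_*^2+\mathbb E_{\mathcal S}\big[\chi^2;\ p(MX_\Delta)<1/n\big].$$
The last term is $\lessapprox1/n$ by Lemma 1, because $\chi(X_\Delta)$ is sub-Gaussian. ∎

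**Lemma 6 (Target Features).** W.o.p., $\sup\|\widehat s\|\lessapprox1$ and $\mathbb E_{\mathcal T}\|\widehat\psi-\psi_{\mathcal T}\|^2\le Cd/n+L^C/n$.

*Proof.* Put $s=\nabla\log q_{\mathcal T}$ and $\bar s=\nabla\log\bar q_{\mathcal T}$. On $\mathcal B$, Lemmas 1 and 4 give
$$\|\widehat s-\bar s\|=\frac{\|\nabla\widehat q_{\mathcal T}-\nabla q_{\mathcal T}+\bar s\,(q_{\mathcal T}-|\widehat q_{\mathcal T}|)\|}{|\widehat q_{\mathcal T}|+1/n}\lessapprox(n\bar q_{\mathcal T})^{-1/2}\le1 .$$
Outside $\mathcal B$ we have $\widehat s=0$, so the first claim follows. Moreover, $\|s-\bar s\|=\|s\|/(n\bar q_{\mathcal T})\le\|s\|(n\bar q_{\mathcal T})^{-1/2}$. Square and integrate against $q_{\mathcal T}$. The regions $\mathcal B^c$ and $\{\|s\|>L\}$ contribute negligibly, so $\mathbb E_{\mathcal T}\|\widehat s-s\|^2\lessapprox1/n$.

Next put $g=\nabla\log p_{\mathcal T}$. By (6), $M^\top s(V^\top X)=\mathbb E_{\mathcal T}[g(X_\Delta)\mid V^\top X]$. Since $X_\Delta+M^{-1}\varepsilon$ is a function of $V^\top X$,
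$$\mathbb E_{\mathcal T}\|g(X_\Delta)-M^\top s(V^\top X)\|^2\le\mathbb E_{\mathcal T}\|g(X_\Delta)-g(X_\Delta+M^{-1}\varepsilon)\|^2.\tag{8}$$
The matrix $\nabla g(X_\Delta)=\tau^{-4}\mathrm{Cov}(W_\Delta\mid X_\Delta)-\tau^{-2}I$ has bounded fourth moment. Shifting $W_\Delta$ by a fixed $y$ and applying Cauchy–Schwarz to the Gaussian likelihood ratio gives $\mathbb E_{\mathcal T}\|\nabla g(X_\Delta+y)\|^2\le Ce^{\|y\|^2/2\tau^2}$. Integrating along a segment bounds (8) by $C\,\mathbb E[\|\varepsilon\|^2e^{C\|\varepsilon\|^2}]\le C\theta^2$.

To finish, combine these estimates with Lemma 3 in the decomposition
$$\widehat\psi-\psi_{\mathcal T}=(H-H_0)^\top x+(H^\top\widehat\Sigma_{\mathcal S}V-A^\top M^\top)\widehat s+A^\top M^\top(\widehat s-s)+A^\top(M^\top s-g).\qquad∎$$

### C.3 Proofs in Section 4

*Proof of Theorem 1.* Work on the events above. Lemma 4 and (7) give $\mathcal L(\alpha_0)\lessapprox1$. For any $\alpha$,
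$$\langle\alpha-\alpha_0,F\rangle=-(\widehat N-\langle\alpha,\widehat F\rangle)+(\widehat N-N)-\langle\alpha,\widehat F-F\rangle .$$
Since $\|\alpha\|^2\le\mathcal L(\alpha)$, Lemmas 4 and 5 imply
$$h^\top(I+nK_{\mathcal S})h\lessapprox1+\mathcal L(\alpha),\qquad h=A(\alpha-\alpha_0).\tag{9}$$
Take $\alpha=\widehat\alpha$. The right side is $\lessapprox1$, so
$$h^\top K_{\mathcal T}h\le\mathsf T_n\cdot h^\top(I+nK_{\mathcal S})h\lessapprox\mathsf T_n .$$
Now write
$$\widehat f-f_{\mathcal T}=\langle\widehat\beta-\beta_{\mathcal S},\cdot\rangle+\langle\widehat\alpha,\widehat\psi-\psi_{\mathcal T}\rangle+\langle\widehat\alpha-\alpha_0,\psi_{\mathcal T}\rangle .$$
Lemmas 3 and 6 give
$$\mathrm{Reg}(\widehat f)\le C(1+\|h\|^2)\frac{d+L^C}n+3h^\top K_{\mathcal T}h.\tag{10}$$
If $r<d$, then $\|h\|^2\le Ch^\top K_{\mathcal T}h$ by (3) and Assumption 2. If $r=d$, then $d\le C$ and $\|h\|\lessapprox1$. Either case gives the stated bound.

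The linear predictor replaces $\widehat\psi(x)$ by $H^\top(I-\widehat\Sigma_{\mathcal S}\widehat\Sigma_{\mathcal T}^{-1})x$. By Lemma 3, this is within $C\theta$ in target root mean square of $A^\top(\Omega_{\mathcal S}^{-1}-\Omega_{\mathcal T}^{-1})\Delta^\top x$, the linear projection of $\psi_{\mathcal T}$. The same argument applies with $K^{\rm lin}_{\mathcal T}$. ∎

The lower bounds rest on the following estimate for the family in (4).

**Lemma 7 (Information in the Labels).** For each environment, every unit $h$ and $\epsilon\le L^{-3}$,
$$\chi^2(P_{\mathcal E,\epsilon}\,\|\,P_{\mathcal E,0})\le C\epsilon^2\big(h^\top K_{\mathcal E}h+1/n\big).$$

*Proof.* Drop the subscript $\mathcal E$, and let $\|\cdot\|_p$ be the root mean square under $X_\Delta\sim p$. Under $P_0$, the response is standard normal and independent of $X$. By convexity and the formula for the divergence between two normal laws,
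$$1+\chi^2(P_\epsilon\|P_0)\le2\,\mathbb Ee^{\epsilon^2\xi_h^2}\le C\qquad(\epsilon\le\epsilon_0).$$
The function $e^{ty-t^2/2}$ generates the Hermite polynomials, so (4) gives $\mathbb E_\epsilon[\mathrm{He}_j(Y)\mid X]=\epsilon^j\Psi^{(j)}(0)$. By Parseval's identity,
$$\chi^2(P_\epsilon\|P_0)=\sum_{j\ge1}\frac{\epsilon^{2j}}{j!}\|\Psi^{(j)}(0)\|_p^2.\tag{11}$$
Comparison with $\epsilon=\epsilon_0$ bounds the terms with $j>L$ by $C(\epsilon/\epsilon_0)^{2L+2}\le\epsilon^2/n$ in total.

For the other terms, put $\varrho^2=h^\top Kh+1/n$. We claim that
$$\|\Psi'(t)\|_p\le C\varrho\qquad\text{for real }|t|\le1/L.\tag{12}$$
At $X_\Delta=s$, formula (4) gives
$$\Psi'(t)^2p(s)=\langle h,\zeta(s+th)\rangle^2p(s+th)\cdot\frac{p(s+th)}{p(s)}\cdot\frac{\phi(s)^2}{\phi(s+th)^2}.$$
On the set where $\|s\|\le L$ and $p(s)\ge n^{-4}$, both ratios are at most $C$, the first by Lemma 1. This set contributes at most $Ch^\top Kh$ to the integral. Its complement has probability $\lessapprox n^{-4}$. By the definition of $\Psi$ and sub-Gaussianity of $\xi_h$, the fourth moment of $\Psi'(t)$ is bounded. Cauchy–Schwarz bounds the contribution of the complement by $1/n$, proving (12).

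The same definition extends $\Psi'$ to an entire function with values in the Hilbert space of $\|\cdot\|_p$, with norm at most $C$ on the unit disc. Its Taylor polynomial $\Pi$ of degree $L$ therefore approximates it within $CL^{-L}$ on $[-1/L,1/L]$. So $\|\Pi\|_p\le C\varrho$ on that interval. By Markov's inequality, differentiation multiplies the supremum of a polynomial of degree at most $L$ on this interval by at most $L^3$. Applying this to the inner product of $\Pi$ with each unit vector gives
$$\|\Psi^{(j)}(0)\|_p=\|\Pi^{(j-1)}(0)\|_p\le CL^{3(j-1)}\varrho\qquad(1\le j\le L).$$
Since $\epsilon L^3\le1$, the first $L$ terms of (11) sum to at most $C\epsilon^2\varrho^2\sum_j1/j!$. ∎

*Proof of Theorem 2 and of the lower bound in Theorem 3.* Allow $0\le m\le n$ target labels, and put $J=I+nK_{\mathcal S}+mK_{\mathcal T}$. Choose a unit $h$ maximizing $h^\top K_{\mathcal T}h/h^\top Jh$. The maximum is at least $\mathsf T_{n,m}/r$. Take
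$$\epsilon^2=c\min\{L^{-6},\ 1/h^\top Jh\}.$$
The unlabeled sample has the same law under parameters $\epsilon$ and $0$. By Lemma 7, the Kullback–Leibler divergence between the two laws of all the data is at most $C\epsilon^2h^\top Jh$. For small $c$, their total variation distance is at most $1/2$.

The target concepts have squared distance $\epsilon^2h^\top K_{\mathcal T}h$. By Le Cam's two-point bound [26], the regret is at least a quarter of this with probability at least $1/4$ under one of the two models. Since $h^\top Jh\ge1$, we have $\epsilon^2h^\top K_{\mathcal T}h\ge cL^{-6}\mathsf T_{n,m}$. If $n\kappa\ge L^6$, then $\epsilon^2=c/h^\top Jh$ and no logarithm is lost. For linear estimators, the squared separation is $\epsilon^2h^\top K^{\rm lin}_{\mathcal T}h$, and we choose $h$ accordingly.

For the term $d/n$, take $\gamma=0$ and $U\sim N(0,1)$. Two coefficients $\beta^\star$ at distance $b$ give divergence at most $Cnb^2$ and squared target separation at least $cb^2$. Apply Fano's inequality to a Varshamov–Gilbert subset of $\{\pm c/\sqrt n\}^d$, or the two-point bound when $d$ is bounded [26]. This gives regret at least $cd/n$ with probability at least $1/4$. The larger of the two lower bounds is at least half their sum. ∎

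*Proof of the upper bound in Theorem 3.* Condition on the other data, on the events above. Put
$$\widehat\psi_i=\widehat\psi(X_i),\qquad e_i=Y_i-f_{\mathcal T}(X_i),\qquad b_i=f_{\mathcal T}(X_i)-\langle\widehat\beta,X_i\rangle-\langle\alpha_0,\widehat\psi_i\rangle .$$
These variables have sub-Gaussian norms $\lessapprox1$. Also $\mathbb E[e_i\widehat\psi_i]=0$, and $\mathbb Eb_i^2\lessapprox d/n$ by Lemmas 3 and 6. Let $\Gamma=I+m\,\mathbb E[\widehat\psi_i\widehat\psi_i^\top]$ and $\mathcal Q(\delta)=\|\delta\|^2+\sum_i\langle\delta,\widehat\psi_i\rangle^2$. Truncation and Bernstein's inequality give, w.o.p.,
$$\sum_ib_i^2\lessapprox1+\frac{md}n,\qquad\Big\|\Gamma^{-1/2}\sum_ie_i\widehat\psi_i\Big\|\lessapprox1,\qquad\delta^\top\Gamma\delta\lessapprox\mathcal Q(\delta)\ \text{ for all }\delta .$$
The last bound also uses an $n^{-2}$-net of the unit sphere.

Put $\delta=\widehat\alpha-\alpha_0$ and $h=A\delta$. Comparing the objective at $\widehat\alpha$ and $\alpha_0$ gives
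$$\mathcal L(\widehat\alpha)+\sum_i\langle\delta,\widehat\psi_i\rangle^2\le\mathcal L(\alpha_0)+2\sum_i(e_i+b_i)\langle\delta,\widehat\psi_i\rangle\lessapprox1+\sqrt{(1+md/n)\,\mathcal Q(\delta)} .$$
Since $\|\delta\|^2\le2\mathcal L(\widehat\alpha)+C$, it follows that $\mathcal L(\widehat\alpha)+\mathcal Q(\delta)\lessapprox1+md/n$.

By Lemma 6,
$$m\,h^\top K_{\mathcal T}h\le2\delta^\top\Gamma\delta+L^C\|\delta\|^2md/n .$$
The last term is $\lessapprox\|\delta\|^2$ if $r=d$, and at most half the left side if $r<d$. Together with (9), this gives $h^\top Jh\lessapprox1+md/n$. Because $m\mathsf T_{n,m}\le r$,
$$h^\top K_{\mathcal T}h\le\mathsf T_{n,m}\,h^\top Jh\lessapprox\mathsf T_{n,m}+d/n .$$
Inequality (10) completes the proof as before. ∎
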